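# The Worst-Case Exchange Rate Between Examples and Context in Conformal Aggregation of Few-Shot Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal aggregation of one-shot predictors guarantees coverage, but says nothing about how its sets compare with those of a predictor that reads many examples at once. We study this question for classification tasks that are drawn from an arbitrary prior and share one input distribution. An aggregator receives $n$ examples and may call a model on prompts with at most $r$ examples. On such prompts the model has excess log loss at most $\delta$. For two labels and fixed $r$, we prove that the best aggregator is worth, in the worst case,
$$m^\star=\min\{\lceil r/2\rceil\log_2 n,\ \log_2(1/\delta)\}$$
shots, up to an additive constant. Below $m^\star$, one method with finite-sample coverage nearly matches the task-averaged set size of the ideally calibrated $m$-shot Bayes predictor, for every prior. Above $m^\star$, every valid method does on some prior almost as badly as ignoring the data. For $r=1$ and a prime-power number $L$ of labels, the same law holds in base $L$. The general method solves a computationally demanding optimization problem. A variant using only convex programs approaches the oracle set size whenever the Bayes predictor learns the task well within $m^\star$ shots.

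## 1 Introduction

A pretrained model can use $n$ labeled examples in two ways. It can read them in one long prompt, or it can read them in many short prompts whose outputs are then combined. The second route is the only one available when the model accepts few demonstrations or is reliable only on short prompts.

Waldron (2026) takes this route with Conformal Aggregation of One-Shot Predictors (CAOS). Each example defines a predictor, the $k$ most favorable scores are summed, and leave-one-out calibration gives finite-sample coverage. The evidence that the sets are small is empirical. Coverage alone cannot tell us whether this rule is a good one, or what any such rule loses by keeping the examples in separate prompts.

We therefore ask: *if the predictions from short prompts are combined in the best possible way, how long a prompt do they replace?*

We compare aggregation with the Bayes predictor that knows the prior over tasks, reads $m$ examples jointly, and is calibrated at no cost. The prior is arbitrary. We assume that there are $L<\infty$ labels and that all tasks share an input distribution. Coverage is required for each task, and size is averaged over tasks. The answer is governed by
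$$m^\star=\log_L\min\{n^{\lceil r/2\rceil},\,1/\delta\},\tag{1}$$
where $r$ is the number of examples allowed per prompt and $\delta$ is the model's excess log loss on those prompts. We make three contributions.

(i) We construct a valid aggregator whose excess size over the $m$-shot Bayes predictor decays exponentially in $m^\star-m$, for fixed $r$, $L$ and coverage level, uniformly over priors.

(ii) We prove the converse for $L=2$, and for $r=1$ with $L$ a prime power. As $m-m^\star$ grows, the worst-case excess of every valid aggregator approaches at least that of a coin flip.

(iii) We give a convex variant, which is a kernel method when $r=1$. If the zero- and one-shot predictions are exact, its size converges to that of the oracle that knows the task, for every prior. The rule of CAOS with $k=o(n)$ does not have this property.

For two labels, then, doubling the number of one-shot predictors buys one more shot in the worst case, until the accuracy of the model becomes the limit. Two-shot prompts give the same rate, and three-shot prompts double it.

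## 2 Related Work

Combining separate prompts is an established technique for language models (Min et al., 2022; Ratner et al., 2023). Waldron (2026) adds a coverage guarantee for one-shot prompts. Efficiency results for conformal model selection compare with the best member of a given pool (Liang et al., 2024). Our benchmark can be much better than every member of the pool.

Level sets of the true conditional distribution are the smallest valid sets (Sadinle et al., 2019). Given a prior, the posterior predictive distribution yields the optimal conformal score (Hoff, 2023; Tibshirani et al., 2026). That construction conditions on the whole sample, which short prompts cannot do. We use the Bayesian view of in-context learning (Xie et al., 2022), with a shared input distribution as in Garg et al. (2022).

It is known that joint predictions of a few labels reveal moments of a latent distribution. Johnson et al. (2024) and Ahdritz et al. (2025) use this at a single input to measure epistemic uncertainty. Yang et al. (2013) show that a prior over a class of VC dimension $d$ is determined by the law of $d$ examples. Vandermeulen and Scott (2019) prove an analogous result for finite mixtures. We work with prompts that may be far too short to determine the prior. Arieli et al. (2018) study robust aggregation of forecasts of one binary event.

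Our tools have several sources. The hypothesis class is an $L_p$ centroid body (Lutwak and Zhang, 1997; Paouris, 2006), relaxed as in sum-of-squares methods (Barak et al., 2012). Calibration is a form of conformal risk control (Angelopoulos et al., 2024). The hard instances use the limited-independence construction of Alon et al. (1986) and the idea of almost independence (Naor and Naor, 1993). Parities are also a standard obstacle for kernel methods (Daniely and Malach, 2020). The exponent $\lceil r/2\rceil$ is that of Rao's (1947) bound for orthogonal arrays. Our upper bound shows that, for two labels, no prior is substantially worse than these algebraic examples.

## 3 Background

**Tasks and predictors.** Let $\mathcal X$ be an infinite standard Borel space, let $|\mathcal Y|=L\ge2$, and fix $\alpha\in(0,1)$. An *environment* consists of an input law $\mu$ and a prior over tasks $\theta$. Given $\theta$, examples are i.i.d. with $X\sim\mu$ and $Y\mid X\sim f_\theta(\cdot\mid X)$.

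Write $\mathcal D_j$ for a list of $j$ examples. The Bayes predictor is
$$\pi^\star(y\mid x;\mathcal D_j)=\mathbb E[f_\theta(y\mid x)\mid\mathcal D_j].$$
A *model* assigns a distribution $\pi(\cdot\mid x;\mathcal D_j)$ to each prompt with $j\le r$, where $r\ge1$. It need not be coherent or invariant to the order of the examples. Its *excess loss* is
$$\sum_{j=0}^r\mathbb E\,\mathrm{KL}\big(\pi^\star(\cdot\mid X;\mathcal D_j)\,\|\,\pi(\cdot\mid X;\mathcal D_j)\big).$$

**Aggregators.** An aggregator maps $\mathcal D_n$, $X_{n+1}$ and $\pi$ to a possibly random set $\hat C\subseteq\mathcal Y$. It may evaluate $\pi$ on any prompts with at most $r$ examples. It is *valid* if $\mathbb P(Y_{n+1}\in\hat C)\ge1-\alpha$ for every model and all exchangeable data.

**Benchmarks.** A randomized set is a function $v:\mathcal X\times\mathcal Y\to[0,1]$ of inclusion probabilities. Put
$$\mathrm{size}(v)=\mathbb E\sum_y v(X,y),\qquad \mathrm{cov}_\theta(v)=\mathbb E[v(X,Y)\mid\theta].$$
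The level sets of a predictor $g$ are $\mathbb 1\{g>t\}+b\,\mathbb 1\{g=t\}$ for $t,b\in[0,1]$. They are nested, and their sizes fill $[0,L]$. The *calibrated* level set is the smallest with $\mathrm{cov}_\theta\ge1-\alpha$.

Let $S_m$ be the expected size of the calibrated level set of $\pi^\star(\cdot\mid\cdot\,;\mathcal D_m)$. This is split conformal prediction with a perfect $m$-shot predictor and unlimited calibration data. Let $S_\infty$ be the same quantity for $f_\theta$ itself.

A more general benchmark lets an oracle choose from a fixed library of $M$ sets:
$$\mathrm{Opt}(M)=\inf_{v_1,\dots,v_M}\mathbb E_\theta\min\{\mathrm{size}(v_c):\mathrm{cov}_\theta(v_c)\ge1-\alpha\}.$$

**Lemma 3.1 (Shots give a library).** For integers $m\ge0$ and $K\ge1$, $\mathrm{Opt}(KL^m)\le S_m+L/K$.

*Proof.* Fix the $m$ inputs of the prompt, which are independent of $\theta$. For each of their $L^m$ labelings, put in the library the level sets of sizes $L/K,2L/K,\dots,L$. Up to a null set, each calibrated level set is contained in a library member that is larger by at most $L/K$. Average over the task, the labels and the inputs. ∎

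The proof uses no property of $\pi^\star$. It applies to any learner given $m$ examples, including one that fine-tunes the model.

**Example: the top-$k$ rule.** Take a single input, two equally likely tasks $\theta\in\{0,1\}$ with $\mathbb P(Y=\theta\mid\theta)=0.95$, and $\alpha=0.1$. Run CAOS with scores $-\log\pi^\star$ and $k=o(n)$. With probability tending to one, each label occurs at least $k+1$ times. All calibration and test scores are then equal, and CAOS returns both labels. Yet $S_1=0.9+0.05(1+0.85/0.95)<1$. So even an exact model does not ensure that this rule matches one shot.

## 4 Method

**Problem setting and goal.** For $n\ge1$ and $\delta\in[0,1]$, define the minimax excess size
$$\Delta(n,r,\delta,m)=\inf_{\text{valid aggregators}}\ \sup\big(\mathbb E|\hat C|-S_m\big).$$
The supremum is over environments and models with excess loss at most $\delta$.

Size is at least coverage, so $S_m\ge1-\alpha$. A coin flip that returns $\mathcal Y$ with probability $1-\alpha$, and otherwise the empty set, is valid. Hence $\Delta\le(L-1)(1-\alpha)$.

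**Notation.** Put $N=n+1$, $q=\lceil r/2\rceil$, $p=2q\le r+1$ and $\Lambda=L/\alpha$. Let $\mathbf X=(X_1,\dots,X_N)$. On $\mathcal H=\mathbb R^{[N]\times\mathcal Y}$ use
$$\langle a,b\rangle=\frac1N\sum_{i,y}a_{iy}b_{iy},\qquad\|a\|^2=\langle a,a\rangle,\qquad\|a\|_1=\frac1N\sum_{i,y}|a_{iy}|.$$
Tensor powers of $\mathcal H$ carry the induced inner product. Encode the labels by $e_{iy}=\mathbb 1\{Y_i=y\}$, and write $1$ for the all-ones array. A vector $\sigma\in\mathbb R^N$ multiplies arrays row by row. The map $\mathrm{clip}(t)=\min\{1,t_+\}$ acts on each entry.

**From prompts to moments.** For a tuple $I=(i_1,\dots,i_p)\in[N]^p$, list its distinct indices in order of first appearance. Generate their labels one at a time from $\pi$, placing the earlier inputs and generated labels in the prompt. Repeated indices keep their label. Call the resulting law $Q_I$, and define $\hat T\in\mathcal H^{\otimes p}$ by
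$$\hat T_{(i_1,y_1),\dots,(i_p,y_p)}=Q_I(y_1,\dots,y_p).$$
For $r=1$ and $i\ne j$, the entry is $\pi(y\mid X_i)\,\pi(y'\mid X_j;(X_i,y))$. No observed label is used.

The *flattening* of $T\in\mathcal H^{\otimes p}$ is the operator $\Sigma$ on $\mathcal H^{\otimes q}$ with $\langle\Sigma\phi,\psi\rangle=\langle T,\phi\otimes\psi\rangle$. Its Hilbert–Schmidt norm is $\|T\|$. Let $\mathcal T$ be the compact convex set of symmetric tensors with entries in $[0,1]$ and positive semidefinite flattening. Let $\tilde T$ be the projection of $\hat T$ onto $\mathcal T$.

**From moments to candidate sets.** For a radius $A\ge1$, define
$$|a|=\langle\tilde T,a^{\otimes p}\rangle^{1/p},\qquad \mathcal Z=\{g:\langle g,a\rangle\le|a|\text{ for all }a\in\mathcal H\},$$
$$\mathcal G=\{A(z+b\cdot1):z\in\mathcal Z,\ b\in[-1,1]\},\qquad\mathcal U=\mathrm{conv}\,\mathrm{clip}(\mathcal G).$$
For $r=1$, $\mathcal Z$ is the unit ball of the reproducing kernel Hilbert space with kernel $\tilde T$.

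> **Algorithm 1: Moment aggregation**
>
> 1. Compute $\tilde T$ from $\mathbf X$ and $\pi$.
> 2. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. Set $\sigma_N=-1$ and $\mathcal I=\{i:\sigma_i=-1\}$.
> 3. Let $\hat u$ minimize $\langle u,1\rangle+\Lambda\big(\langle1-u,(1+\sigma)e\rangle-\alpha\big)_+$ over $u\in\mathcal U$.
> 4. With $\ell_i=1-\hat u_{iY_i}$, set $\kappa=\min\big\{1,\ \alpha|\mathcal I|/(1+\sum_{i\in\mathcal I\setminus\{N\}}\ell_i)\big\}$.
> 5. Include each $y$ in $\hat C$ with probability $1-\kappa(1-\hat u_{Ny})$.

Step 3 uses only labels outside $\mathcal I$. Here and below we take the unique minimizer of least norm, so that $\hat u$ is equivariant under permutations of the examples.

**A convex variant.** We do not know how to optimize over $\mathcal U$ efficiently. The following replacement for Step 3 leaves only explicit convex programs in $(nL)^{O(r)}$ variables. It uses the matching loss of Auer et al. (1995), with $\Omega(t)=\int_0^t\mathrm{clip}(s)\,ds$.

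> **Step 3′.** Let $\hat g$ minimize $\langle\Omega(g),1\rangle-\langle g,(1+\sigma)e\rangle$ over $\mathcal G$, and put $\hat f=\mathrm{clip}(\hat g)$. Let $\hat u$ minimize
> $$\langle(1-\sigma)u,1\rangle+\Lambda\big(\langle1-u,(1-\sigma)\hat f\rangle-\alpha\big)_+$$
> over arrays with entries in $[0,1]$.

**Guarantees.** Our main result concerns the threshold $m^\star$ of Eqn. (1), with $1/0=\infty$.

**Theorem 4.1 (Exchange rate).** There is a constant $C=C(r,L,\alpha)$ with the following properties.

(a) For every $L$ and $r$, if $m\le m^\star$, then
$$\Delta(n,r,\delta,m)\le C\,L^{-(m^\star-m)/(4q+1)}.$$

(b) Suppose that $L=2$, or that $r=1$ and $L$ is a prime power. If $m\ge m^\star$, then
$$\Delta(n,r,\delta,m)\ge(L-1)(1-\alpha)-C\,L^{-(m-m^\star)/(q+1)}.$$

Part (a) follows from an oracle inequality with explicit constants.

**Theorem 4.2 (Oracle inequality).** Algorithm 1 is valid. In every environment, if the model has excess loss at most $\delta$, then for every integer $M\ge1$,
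$$\mathbb E|\hat C|\le\mathrm{Opt}(M)+\Lambda\left(23A\sqrt{\frac pN}+\frac{LM^{1/p}}{4A}+2\sqrt L\,(M\delta)^{1/(2p)}\right).$$

For the convex variant, measure how well $m$ shots learn the task by
$$B_m=\mathbb E\sum_y\big(\pi^\star(y\mid X;\mathcal D_m)-f_\theta(y\mid X)\big)^2.$$

**Theorem 4.3 (Convex variant).** Algorithm 1 with Step 3′ is valid. Under the assumptions of Theorem 4.2, for every $m$,
$$\mathbb E|\hat C|\le S_\infty+\frac{5\Lambda}{\sqrt N}+4\Lambda\sqrt L\left(B_m+\frac{L^m}{A^p}+24A\sqrt{\frac pN}+4\sqrt L\,(L^m\delta)^{1/(2p)}\right)^{1/2}.$$
For fixed $r,L,\alpha$, the terms after $S_\infty$ can be made to vanish in each of these cases:

(a) $A=(NL^{2m/p})^{1/4}$, $m^\star-m\to\infty$ and $B_m\to0$;

(b) $A=N^{1/4}$, $\delta=0$, the environment is fixed, and $n\to\infty$.

Finally, the prompt length may grow with $n$.

**Corollary 4.4 (All prompt lengths).** Let $L=2$ and $\delta=0$, and fix $\alpha$ and $\varepsilon\in(0,1-\alpha)$. For large $n$, uniformly over $1\le r\le n$, the largest $m$ with $\Delta(n,r,0,m)\le\varepsilon$ is $\Theta(r\log(2n/r))$.

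## 5 Theory: Guarantees for Moment Aggregation

We prove Theorems 4.2 and 4.1(a) here. Two facts drive the proof. The body $\mathcal Z$ has Rademacher complexity at most $\sqrt{p/N}$, whatever the model. And conditioning on an event of probability $1/M$ keeps the mean of the labels close to $M^{1/p}\mathcal Z$. Together they suggest the condition $M^{1/p}\ll\sqrt N$, which is the first term of $m^\star$.

### 5.1 The Moment Body

**Lemma 5.1 (Accuracy).** Let $T=\mathbb E[e^{\otimes p}\mid\mathbf X]$. Then $\mathbb E\|\tilde T-T\|^2\le\delta$.

*Proof.* Every $e^{\otimes p}$ lies in $\mathcal T$, so $T\in\mathcal T$ and $\|\tilde T-T\|\le\|\hat T-T\|$.

Let $P_I$ be the law of $(Y_{i_1},\dots,Y_{i_p})$ given $\mathbf X$. It depends only on the inputs indexed by $I$, because inputs are independent of the task. Since $p\le r+1$, the chain rule gives $\mathbb E\,\mathrm{KL}(P_I\|Q_I)\le\delta$. The positive and negative parts of $P_I-Q_I$ each have mass $\mathrm{TV}(P_I,Q_I)$. Hence, by Pinsker's inequality,
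$$\sum_{\mathbf y}(P_I(\mathbf y)-Q_I(\mathbf y))^2\le2\,\mathrm{TV}(P_I,Q_I)^2\le\mathrm{KL}(P_I\|Q_I).$$
The average of the left side over $I$ is $\|\hat T-T\|^2$. ∎

**Lemma 5.2 (Complexity).** The map $a\mapsto|a|$ is a seminorm and is the support function of $\mathcal Z$. Put $\rho=A\sqrt{p/N}$. For any fixed labeling $e$ and uniform $\sigma\in\{\pm1\}^N$,
$$\mathbb E_\sigma\sup_{g\in\mathcal G}|\langle g,\sigma e\rangle|\le2\rho,\qquad\mathbb E_\sigma\sup_{u\in\mathcal U}|\langle u,\sigma e\rangle|\le4\rho.$$

*Proof.* Let $\tilde\Sigma$ be the flattening of $\tilde T$. The even form $|a|^p=\langle\tilde\Sigma a^{\otimes q},a^{\otimes q}\rangle$ is nonnegative. By symmetry of $\tilde T$, its second derivative in direction $b$ is $p(p-1)\langle\tilde\Sigma\phi,\phi\rangle\ge0$, where $\phi=a^{\otimes(q-1)}\otimes b$. So $|\cdot|$ is the gauge of a symmetric convex set. It is therefore a seminorm, and duality makes it the support function of $\mathcal Z$.

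The entries of $\tilde T$ are at most one, and products of signs have nonnegative means. Thus
$$\mathbb E_\sigma|\sigma e|^p\le N^{-p}\,\mathbb E\Big(\sum_i\sigma_i\Big)^p\le(p-1)!!\,N^{-q}\le(p/N)^q.$$
With $\bar\sigma=N^{-1}\sum_i\sigma_i$, the supremum over $\mathcal G$ equals $A(|\sigma e|+|\bar\sigma|)$. This gives the first bound.

Applying a 1-Lipschitz function that fixes zero to each coordinate at most doubles an absolute Rademacher average (Ledoux and Talagrand, 1991, Theorem 4.12). Taking a convex hull does not change it. This gives the second bound. ∎

The next lemma is the central step. It shows that inexact low-order moments still control the conditional means for every partition into $M$ cells.

**Lemma 5.3 (Conditional means).** Fix $\tilde T\in\mathcal T$. Let a labeling $e$, an index $c\in[M]$ and a weight $\omega\in[0,1]$ have any joint law. Put
$$w_j=\mathbb P(c=j),\qquad g_j=\mathbb E[\omega e\mid c=j],\qquad\eta=\|\mathbb E e^{\otimes p}-\tilde T\|,$$
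omitting cells with $w_j=0$. Then there are $z_j\in w_j^{-1/p}\mathcal Z$ with
$$\sum_jw_j\|g_j-z_j\|_1\le2\sqrt L\,(M\eta^2)^{1/(2p)}.$$

*Proof.* Let $d_j$ be the $\|\cdot\|_1$ distance from $g_j$ to $w_j^{-1/p}\mathcal Z$. By the minimax theorem, some $a_j$ with entries in $[-1,1]$ satisfies
$$d_j+w_j^{-1/p}|a_j|=\langle g_j,a_j\rangle\le\mathbb E\big[|\langle e,a_j\rangle|\mid c=j\big].$$
Put $\Phi=e^{\otimes q}$ and $\psi_j=a_j^{\otimes q}$, so that $\|\psi_j\|\le L^{q/2}$. Raise the inequality to the power $q$. Use $(x+y)^q\ge x^q+y^q$ on the left and Jensen's inequality on the right, and average over $j$:
$$\sum_jw_jd_j^q+\sum_j\sqrt{w_j}\,|a_j|^q\le\mathbb E|\langle\Phi,\psi_c\rangle|.\tag{2}$$

Let $\Sigma$ be the second moment operator of $\Phi$, which is the flattening of $\mathbb Ee^{\otimes p}$. For $\tau>0$, put $P=\tilde\Sigma+\tau\,\mathrm{Id}$ and let $R$ be the positive part of $\Sigma-P$. Then $\Sigma\preceq P+R$. Applying $(x-\tau)_+\le x^2/(4\tau)$ to the eigenvalues of $\Sigma-\tilde\Sigma$ gives $\operatorname{tr}R\le\eta^2/(4\tau)$.

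Split $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_1=P(P+R)^{-1}\Phi,\qquad\Phi_2=R(P+R)^{-1}\Phi.$$
Their second moment operators are at most $P(P+R)^{-1}P\preceq P$ and $R(P+R)^{-1}R\preceq R$, respectively. By Cauchy–Schwarz in each cell,
$$\mathbb E|\langle\Phi_1,\psi_c\rangle|\le\sum_j\sqrt{w_j}\,\langle P\psi_j,\psi_j\rangle^{1/2}\le\sum_j\sqrt{w_j}\,|a_j|^q+L^{q/2}\sqrt{M\tau}.$$
Also,
$$\mathbb E|\langle\Phi_2,\psi_c\rangle|\le L^{q/2}\,\mathbb E\|\Phi_2\|\le L^{q/2}\eta/(2\sqrt\tau).$$
Insert both bounds in Eqn. (2). The sums containing $|a_j|^q$ cancel, and optimizing over $\tau$ leaves
$$\sum_jw_jd_j^q\le\sqrt2\,L^{q/2}(M\eta^2)^{1/4}.$$
Jensen's inequality completes the proof. ∎

### 5.2 Validity and Size

From now on, expectations involving $\sigma$ take it uniform on $\{\pm1\}^N$, with $\hat u$ computed by the same rule. The algorithm corresponds to conditioning on $\sigma_N=-1$. Define the held-out objective
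$$J_-(u)=\langle(1-\sigma)u,1\rangle+\Lambda\big(\langle1-u,(1-\sigma)e\rangle-\alpha\big)_+.$$

**Lemma 5.4 (Calibration).** With Step 3 or Step 3′, the algorithm is valid and
$$\mathbb E|\hat C|\le\mathbb EJ_-(\hat u)+3\Lambda/\sqrt N.$$

*Proof.* Given $\sigma$, equivariance makes $(\ell_i)_{i\in\mathcal I}$ exchangeable. The test label is missed with conditional probability
$$\kappa\ell_N\le\alpha|\mathcal I|\,\ell_N\Big/\sum_{i\in\mathcal I}\ell_i,$$
where $0/0=0$. The right side has mean at most $\alpha$, which proves validity.

The conditional mean of $|\hat C|$ is at most $\sum_y\hat u_{Ny}+L(1-\kappa)\le W_N$, where for $i\in\mathcal I$,
$$W_i=\sum_y\hat u_{iy}+\frac{\Lambda}{|\mathcal I|}\Big(1+\sum_{j\in\mathcal I}(\ell_j-\alpha)\Big)_+.$$
By exchangeability, $\mathbb E[W_N\mid\sigma_N=-1]=\mathbb E\frac2N\sum_{i\in\mathcal I}W_i$. This is at most
$$\mathbb E\langle(1-\sigma)\hat u,1\rangle+\Lambda\,\mathbb E\Big(\frac2N+\langle1-\hat u,(1-\sigma)e\rangle-\alpha(1-\bar\sigma)\Big)_+.$$
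Finally, $2/N+\mathbb E|\bar\sigma|\le3/\sqrt N$. ∎

*Proof of Theorem 4.2.* Validity is part of Lemma 5.4. For the size, define
$$J(u)=\langle u,1\rangle+\Lambda(\langle1-u,e\rangle-\alpha)_+,$$
$$\Gamma=\sup_{u\in\mathcal U}|\langle1-u,\sigma e\rangle|,\qquad\Gamma'=\sup_{u\in\mathcal U}|\langle\sigma u,1\rangle|.$$

*Estimation.* Lemma 5.2 gives $\mathbb E\Gamma\le5\rho$. The array $1$ is the sum of the $L$ constant labelings, so the lemma also gives $\mathbb E\Gamma'\le4L\rho$. On $\mathcal U$, the objective of Step 3 is within $\Lambda\Gamma$ of $J$, and $J_-$ is within $\Gamma'+\Lambda\Gamma$ of $J$. By Lemma 5.4,
$$\mathbb E|\hat C|\le\mathbb E\min_{\mathcal U}J+3\Lambda\,\mathbb E\Gamma+\mathbb E\Gamma'+\frac{3\Lambda}{\sqrt N}\le\mathbb E\min_{\mathcal U}J+22\Lambda\rho.\tag{3}$$

*Duality.* Fix a library $v_1,\dots,v_M$ and a choice $c=c(\theta)$ with $\mathrm{cov}_\theta(v_c)\ge1-\alpha$. Identify $v_j$ with the array $(v_j(X_i,y))_{i,y}$. Since $\mathcal U$ is compact and convex, the minimax theorem gives a data-dependent $\lambda\in[0,\Lambda]$ such that, for every $u\in\mathcal U$,
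$$\begin{aligned}\min_{\mathcal U}J&\le\langle u,1\rangle+\lambda(\langle1-u,e\rangle-\alpha)\\&=\langle v_c-u,\lambda e-1\rangle+\langle v_c,1\rangle+\lambda(\langle1-v_c,e\rangle-\alpha).\end{aligned}\tag{4}$$
The second term has mean $\mathbb E\,\mathrm{size}(v_c)$. Given $\theta$, $\langle1-v_c,e\rangle$ is an average of $N$ independent $[0,1]$ variables with mean at most $\alpha$. So the third term has mean at most $\Lambda/(2\sqrt N)\le\Lambda\rho$.

*Approximation.* Apply Lemma 5.3 conditionally on $\mathbf X$, with $\omega=\lambda/\Lambda$. Put
$$\gamma_j=\Lambda w_j^{-1/p}/A,\qquad u_j=\mathrm{clip}\big((\Lambda z_j-1)/\gamma_j\big).$$
Since $\Lambda z_j/\gamma_j\in A\mathcal Z$ and $1/\gamma_j\le A$, we have $u_j\in\mathcal U$. Take $u=u_c$ in Eqn. (4). Given $\mathbf X$ and $c=j$, the first term has mean
$$\langle v_j-u_j,\Lambda g_j-1\rangle\le L\gamma_j/4+\Lambda\|g_j-z_j\|_1.$$
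Here we used $(v-\mathrm{clip}(t/\gamma))\,t\le\gamma/4$ for $v\in[0,1]$ and $t\in\mathbb R$.

Now $\sum_jw_j^{1-1/p}\le M^{1/p}$. By Lemmas 5.3 and 5.1 and Jensen's inequality, the first term of Eqn. (4) therefore has mean at most
$$\Lambda LM^{1/p}/(4A)+2\Lambda\sqrt L\,(M\delta)^{1/(2p)}.$$
Combine this with Eqn. (3) and take the infimum over libraries and choices. ∎

*Proof of Theorem 4.1(a).* Let $t=L^{m-m^\star}\le1$, so that $L^m\le tN^q$ and $L^m\delta\le t$. Choose
$$K=\lceil t^{-1/(2p+1)}\rceil,\qquad M=KL^m,\qquad A=(NM^{2/p})^{1/4}.$$
Each of $A/\sqrt N$, $M^{1/p}/A$ and $(M\delta)^{1/(2p)}$ is at most $(Kt)^{1/(2p)}\le2t^{1/(2p+1)}$. Also $1/K\le t^{1/(2p+1)}$. Theorem 4.2 and Lemma 3.1 give the claim, since $2p+1=4q+1$. ∎

**Remarks.** If the prior has $M$ tasks, then $\mathrm{Opt}(M)\le S_\infty$. With an exact model, $n\gg M$ examples therefore suffice for one-shot prompts to approach the oracle, and $n\gg\sqrt M$ suffice for three-shot prompts. The proofs of Theorem 4.3 and Corollary 4.4 are in App. A.

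## 6 Limits of Aggregation

To prove Theorem 4.1(b), we hide a linear code behind a random shift. Short prompts do not reveal the shift, whereas the Bayes predictor knows it.

Let $\mathcal Y=\mathbb F_L$, let $\mu$ be uniform on a finite set $\mathcal X_0\subset\mathcal X$, and let $h:\mathcal X_0\to\mathbb F_L^d$. Each shift $\varphi:\mathcal X_0\to\mathbb F_L$ defines an environment in which $\theta$ is uniform on $\mathbb F_L^d$ and
$$Y=\varphi(X)+\theta\cdot h(X).$$
The Bayes predictor is a point mass when $h(x)$ lies in the span of the vectors in the prompt, and is uniform otherwise. Put
$$\zeta=\mathbb P\big(h(X_{m+1})\notin\mathrm{span}\{h(X_1),\dots,h(X_m)\}\big).$$

**Lemma 6.1 (Shifted codes).** If one model has excess loss at most $\delta$ for every shift, then
$$\Delta(n,r,\delta,m)\ge(L-1)(1-\alpha)-Ln/|\mathcal X_0|-L\zeta.$$
Such a model exists, with zero excess loss, if the vectors of any $r+1$ or fewer distinct inputs are linearly independent.

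*Proof.* Fix a valid aggregator and draw $\varphi$ uniformly. If the test input is not among the $n$ observed inputs, its label is uniform given everything the aggregator sees. Validity thus gives
$$1-\alpha\le n/|\mathcal X_0|+\mathbb E|\hat C|/L.$$
So some shift has $\mathbb E|\hat C|\ge L(1-\alpha)-Ln/|\mathcal X_0|$.

Next consider an $m$-shot prompt that leaves inputs of mass $\zeta'$ outside its span. The calibrated level set has size $1-\alpha$ if $\zeta'\le\alpha$, and size $1-\zeta'+L(\zeta'-\alpha)$ otherwise. Both are at most $1-\alpha+L\zeta'$. Hence $S_m\le1-\alpha+L\zeta$ for every shift.

For the last claim, use the model that copies the label of an input already in the prompt and is otherwise uniform. ∎

If every nonzero linear functional vanishes on $h(X)$ with probability at most $\beta$, a union bound gives
$$\zeta\le L^d\beta^m.\tag{5}$$

*Proof of Theorem 4.1(b).* Put $s=m-m^\star$. By enlarging $C$, we may assume $s\ge q+1$. We apply Lemma 6.1 in three cases.

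*Case 1: $m^\star=\log_L(1/\delta)$.* Let $d=\lceil m^\star\rceil+r+1$ and $\mathcal X_0=\mathbb F_L^d\times[K]$, and let $h$ be the first coordinate. The span of $j$ vectors has mass at most $L^{j-d}$. So the model that is always uniform has excess loss at most
$$\ln L\sum_{j=0}^rL^{j-d}\le L^{r+1-d}\le\delta.$$
Eqn. (5) gives $\zeta\le L^{d-m}\le L^{r+2-s}$. Let $K\to\infty$.

*Case 2: $r=1$ and $m^\star=\log_Ln$.* Let $d=\lfloor m^\star+s/2\rfloor$. Let $\mathcal X_0$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F_L^d$, and let $h(x)=x$. These vectors are pairwise independent, and $n/|\mathcal X_0|\le nL^{1-d}\le L^{2-s/2}$. Eqn. (5) holds with $\beta=1/L$, so $\zeta\le L^{-s/2}$.

*Case 3: $L=2$ and $m^\star=q\log_2n$.* Let $k=\lfloor\log_2n+s/(q+1)\rfloor$ and $\mathcal X_0=\mathbb F_{2^k}$, so that $n/|\mathcal X_0|\le2^{1-s/(q+1)}$. Following Alon et al. (1986), take
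$$h(x)=(1,x,x^3,\dots,x^{2q-1})\in\mathbb F_2\times\mathbb F_{2^k}^q,\qquad d=qk+1.$$

We check independence. Suppose $\sum_{x\in V}h(x)=0$ with $0<|V|\le2q+1$. The first coordinate shows that $|V|$ is even. By repeated squaring, $\sum_{x\in V}x^j=0$ for $0\le j\le2q$. This contradicts the invertibility of the Vandermonde matrix of $V$. Since $r+1\le2q+1$, Lemma 6.1 applies.

To bound $\zeta$, we use Weil's theorem (Lidl and Niederreiter, 1997, Theorem 5.38). For a polynomial $G$ of odd degree over $\mathbb F_{2^k}$, it states that
$$\Big|\sum_x(-1)^{\operatorname{Tr}G(x)}\Big|\le(\deg G-1)2^{k/2}.$$
A nonzero linear functional of $h(x)$ is either the constant $1$ or has the form $b+\operatorname{Tr}G(x)$, with $G$ of odd degree at most $2q-1$. So we may take $\beta=\frac12+(q-1)2^{-k/2}$.

We have $m\le(q+1)(k+1)$ and $d-m\le1-s/(q+1)$. Eqn. (5) gives
$$\zeta\le2^{d-m}\exp\big(2(q^2-1)(k+1)2^{-k/2}\big)\le C\,2^{-s/(q+1)}.\qquad∎$$

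## 7 Conclusion

For two labels and a shared input distribution, we determined the worst-case value of aggregating prompts of any fixed length, up to an additive constant number of shots. We did the same for one-shot prompts with a prime-power number of labels. Exact zero- and one-shot predictions are enough to reach the oracle in the limit, for every prior. They can, however, require exponentially more examples than a Bayes predictor with a long prompt.

Our method differs from CAOS in three ways: it queries hypothetical labels, it randomizes, and it holds out about half of the sample. By Theorem 4.1(b), reusing that half cannot move the threshold by more than a constant in the cases covered, though such a constant can matter for small samples. We have not evaluated the method empirically.

Three questions remain open: the exact threshold for other pairs $(L,r)$, the case of task-dependent input distributions, and an efficient algorithm with the full guarantee of Theorem 4.2.

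## Impact Statement

This work is theoretical. Its coverage guarantee is marginal and its size guarantees average over tasks. Neither certifies the prediction for an individual input.

## A Remaining Proofs

### A.1 Proof of Theorem 4.3

Validity is part of Lemma 5.4. Let $F_{iy}=f_\theta(y\mid X_i)$.

*From estimation to size.* Let $v_\theta$ be the calibrated level set of $f_\theta$, and let $J_F$ be $J_-$ with $e$ replaced by $F$. The second objective of Step 3′ is uniformly within $2\Lambda\|\hat f-F\|_1$ of $J_F$. Therefore
$$J_-(\hat u)\le J_F(v_\theta)+4\Lambda\|\hat f-F\|_1+\Lambda|\langle1-\hat u,(1-\sigma)(e-F)\rangle|.$$
Condition on $\mathbf X$, $\theta$, $\sigma$ and the labels outside $\mathcal I$. The last inner product is then centered, with variance at most $1/N$.

Given $\theta$, $\langle1-v_\theta,(1-\sigma)F\rangle$ is an average of $N$ independent $[0,2]$ variables with mean at most $\alpha$. Hence $\mathbb EJ_F(v_\theta)\le S_\infty+\Lambda/\sqrt N$. Lemma 5.4 and $\|a\|_1\le\sqrt L\|a\|$ yield
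$$\mathbb E|\hat C|\le S_\infty+5\Lambda/\sqrt N+4\Lambda\sqrt L\,\big(\mathbb E\|\hat f-F\|^2\big)^{1/2}.\tag{6}$$

*Estimation.* Define
$$\mathcal E(g)=\frac1N\sum_{i,y}\int_{F_{iy}}^{g_{iy}}(\mathrm{clip}(t)-F_{iy})\,dt=\langle\Omega(g),1\rangle-\langle g,F\rangle+\tfrac12\|F\|^2.$$
The integral form shows that $\mathcal E$ is 1-Lipschitz for $\|\cdot\|_1$ and that
$$\tfrac12\|\mathrm{clip}(g)-F\|^2\le\mathcal E(g)\le\tfrac12\|g-F\|^2.$$
The array $\hat g$ minimizes $\mathcal E(g)-\langle g,\xi\rangle$ over $\mathcal G$, where $\xi=\sigma e+(e-F)$. Apply Lemma 5.2 to the first summand of $\xi$. For the second, symmetrize conditionally on $(\mathbf X,\theta)$ and apply it again. This gives $\mathbb E\sup_{\mathcal G}|\langle g,\xi\rangle|\le2\rho+4\rho$, so
$$\mathbb E\,\mathcal E(\hat g)\le\mathbb E\min_{\mathcal G}\mathcal E+12\rho.$$

*Approximation.* Draw a fresh $m$-shot prompt from the same task. Condition on its inputs and on $\mathbf X$. Apply Lemma 5.3 with $\omega=1$, $M=L^m$, and $c$ the vector of prompt labels. Then $g_c$ is the array of $m$-shot Bayes predictions, so $\mathbb E\|g_c-F\|^2=B_m$.

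If $w_c\ge A^{-p}$, then $z_c\in\mathcal G$ and $\mathcal E(z_c)\le\frac12\|g_c-F\|^2+\|g_c-z_c\|_1$. The other cells have total probability at most $L^mA^{-p}$, and there we use $\mathcal E(0)\le\frac12$. With Lemma 5.1, this gives
$$\mathbb E\|\hat f-F\|^2\le B_m+L^mA^{-p}+4\sqrt L\,(L^m\delta)^{1/(2p)}+24\rho.$$
Substituting in Eqn. (6) proves the bound.

*The two limits.* In case (a), $L^m/N^q\to0$ and $L^m\delta\to0$. The claim follows from $L^mA^{-p}=(L^m/N^q)^{1/2}$ and $A/\sqrt N=(L^m/N^q)^{1/(2p)}$.

In case (b), let $n\to\infty$ with $m$ fixed. It remains to show that $B_m\to0$. By the law of large numbers, an infinite sample determines the law of $(X,Y)$ under $\theta$, and hence determines $f_\theta$ up to a $\mu$-null set. Bounded martingale convergence then gives $\pi^\star(y\mid X;\mathcal D_m)\to f_\theta(y\mid X)$ in $L^2$. ∎

### A.2 Proof of Corollary 4.4

Constants here depend only on $\alpha$ and $\varepsilon$.

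*Achievability.* Algorithm 1 may be run with any even $p\le\min\{r+1,N\}$, by using shorter prompts. With $A=(NM^{2/p}/p)^{1/4}$, the excess in Theorem 4.2 is $O((pM^{2/p}/N)^{1/4})$. For a small constant $c_0\in(0,1)$, this is at most $\varepsilon/2$ whenever $M\le(c_0N/p)^{p/2}$.

Take $K=\lceil4/\varepsilon\rceil$ in Lemma 3.1. Then $\Delta\le\varepsilon$ for all
$$m\le\tfrac p2\log_2(c_0N/p)-\log_2K.$$
Choose the largest even $p\le\min\{r+1,c_0N/2\}$. For large $n$, $p$ is at least a constant multiple of $r$, and $c_0N/p\ge\max\{2,c_0N/(2r)\}$. Since $r\log(2n/r)\to\infty$ uniformly in $r$, the right side is at least a constant multiple of $r\log(2n/r)$.

*Converse.* Take $|\mathcal X_0|=n_0=\lceil8n/(1-\alpha-\varepsilon)\rceil$. Let $d$ be the least integer with $2^d>\sum_{j\le r}\binom{n_0}j$, so that $d=O(r\log(2n/r))$. Choose the vectors $h(x)\in\mathbb F_2^d$ one at a time, avoiding all sums of at most $r$ earlier vectors. This is Varshamov's greedy construction, and it makes any $r+1$ of the vectors independent.

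Among $m+1$ vectors in $\mathbb F_2^d$, at most $d$ lie outside the span of the others. By exchangeability, $\zeta\le d/(m+1)$. Lemma 6.1 now gives $\Delta>\varepsilon$ for every $m\ge8d/(1-\alpha-\varepsilon)$. ∎
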